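\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{graphicx}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\calT}{\mathcal{T}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\cost}{cost}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of Near-Linear Time Bicriteria Approximation\\ for Tensor Trains and Tree Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit low rank approximation of a sparse $q$-mode tensor $A$ by a Tensor Train or a tree tensor network. Mahankali, Woodruff and Zhang showed that a network of rank $O(\frac{qk}{\eps}\log\frac{q}{\delta})$, whose error is within a factor $1+\eps$ of the best rank-$k$ error, can be found with probability $1-\delta$ in $O(q\cdot\nnz(A))$ time plus lower order terms. We give a short, self-contained proof of this theorem for all trees, and it lowers the rank to $O(qk/\eps)$. The idea is to solve a more general problem, Kronecker product regression with a rank constraint. Sketching a leaf and merging it into its neighbor turns this problem into another instance of itself, so the analysis never has to compose sketches or embed a tensor network. The whole proof consists of one second moment calculation, one use of the Eckart--Young theorem, and an induction on the number of vertices.
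\end{abstract}

\section{Introduction}

Sketching speeds up a computation on a large matrix by first multiplying it with a random matrix that has few rows or columns. For example, sparse sketches on both sides, together with a small singular value decomposition (SVD), give a nearly optimal low rank approximation of a matrix $A$. The leading term of the running time is $\nnz(A)$, the number of nonzero entries of $A$ \cite{CW17}.

We consider the same task for a tensor $A\in\R^{n\times\cdots\times n}$ with $q\ge 2$ modes. Such a tensor has $n^q$ entries, while a Tensor Train of rank $k$ has only $O(qnk^2)$ parameters. Our aim is to show that this case needs nothing beyond the matrix tools and a suitable induction hypothesis. We begin with notation. We write $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the entrywise Euclidean norm and inner product, $B^\dagger$ for the pseudoinverse of $B$, and $a=(1\pm\eta)b$ for $|a-b|\le\eta b$.

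\begin{definition}[Matricization and Fusing]
The \textbf{matricization} of a tensor along a mode $v$ is the matrix whose rows are indexed by mode $v$ and whose columns are indexed by all the other modes. \textbf{Fusing} two modes of dimensions $a$ and $b$ means reading their pair of indices as one index of dimension $ab$. Both operations preserve $\|\cdot\|_F$.
\end{definition}

\begin{definition}[Kronecker Product]
Given a tensor $X$ and a matrix $B_u$ for each mode $u$, the tensor $(\bigotimes_u B_u)X$ is obtained by applying $B_u$ to mode $u$ for every $u$. If $X$ is matricized along $v$, this tensor is $B_vX(\bigotimes_{u\ne v}B_u)^T$. If $v$ and $w$ are fused, the matrix acting on the fused mode is the \textbf{Kronecker product} $B_v\otimes B_w$.
\end{definition}

\begin{definition}[Tree Network Rank and Tensor Train Rank]
Let $\calT$ be a tree, and let $X$ be a tensor with one mode for each vertex of $\calT$. Then $X$ has \textbf{$\calT$-rank} at most $k$ if there are tensors $U_v$, called its factors, such that
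\[
X\big((i_v)_v\big)=\sum_{a}\ \prod_v U_v\big(i_v,(a_e)_{e\ni v}\big),
\]
where the sum is over all ways to give each edge $e$ an index $a_e\in\{1,\dots,k\}$. When $\calT$ is a path, this is the \textbf{Tensor Train rank} \cite{Ose11}.
\end{definition}

Some networks, such as those of the Tucker and hierarchical Tucker formats, have vertices that carry no mode of $A$. We give each such vertex a mode of dimension $1$.

\subsection{Our Contributions}

We give a new proof of the main theorem of Mahankali, Woodruff and Zhang, both for Tensor Trains and for general trees \cite[Theorems 1 and 17]{MWZ24}. It is a \emph{bicriteria} result: the output competes with tensors of rank $k$, but its own rank may be larger.

\begin{theorem}[Theorem \ref{thm:tree} for a Path]\label{thm:train}
Let $A\in\R^{n\times\cdots\times n}$ have $q$ modes, and let $k\in\N$ and $\eps,\delta\in(0,1)$. In time $O(q\cdot\nnz(A))+n\cdot\poly(\frac{qk}{\eps\delta})$ one can compute the factors of a tensor $M$ of Tensor Train rank at most $k+\lceil 6qk/\eps\rceil$ such that, with probability at least $1-\delta$,
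\[
\|A-M\|_F\le(1+\eps)\min_X\|A-X\|_F,
\]
where $X$ ranges over the tensors of Tensor Train rank at most $k$.
\end{theorem}

For a tree with $O(q)$ vertices and maximum degree $d$, the rank is still $O(qk/\eps)$, and the second term of the running time is $n\cdot(\frac{qk}{\eps\delta})^{O(d)}$. The error, success probability and running time are those of \cite{MWZ24}. The rank is smaller by a factor of $\log(q/\delta)$; see Table \ref{tab:results}. The fixed-parameter, hardness and robust loss results of \cite{MWZ24} are separate, and we do not treat them.

\begin{table}[ht]
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{|c|c|c|c|}
\hline
Work & Running Time & Approximation Factor & Rank\\ \hline
\cite{Ose11} & $n^{O(q)}$ & $\sqrt{q-1}$ & $k$\\ \hline
\cite{MWZ24} & $O(q\cdot\nnz(A))+n\cdot\poly(qk/(\eps\delta))$ & $1+\eps$ & $O((qk/\eps)\log(q/\delta))$\\ \hline
\cite{CC26} & $\poly(\nnz(A),n,q,k/\eps)$ & $1+\eps$ & $O(k/\eps)$\\ \hline
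\textbf{This work} & $O(q\cdot\nnz(A))+n\cdot\poly(qk/(\eps\delta))$ & $1+\eps$ & $O(qk/\eps)$\\ \hline
\end{tabular}}
\caption{Tensor Train approximation of a sparse tensor. For \cite{CC26}, the input is first written as a Tensor Train of rank $\nnz(A)$.}
\label{tab:results}
\end{table}

\paragraph{A Problem That Is Closed Under Sketching.}
The statement of Theorem \ref{thm:train} is awkward to prove by induction. Once a factor has been chosen and its mode has been sketched, what remains is no longer a plain approximation problem. We therefore start from the following problem, which is the original one when every $B_u$ is an identity matrix.

\begin{problem}[Rank-Constrained Kronecker Product Regression]\label{prob:reg}
The input is a tree $\calT$, a tensor $A$ with a mode of dimension $m_u$ for each vertex $u$, and arbitrary matrices $B_u\in\R^{m_u\times p_u}$. The goal is to minimize
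\[
\cost(X)=\Big\|A-\Big(\bigotimes_u B_u\Big)X\Big\|_F^2
\]
over tensors $X$ with mode dimensions $p_u$ and $\calT$-rank at most $k$.
\end{problem}

Algorithm \ref{alg:fit} removes a leaf $v$ in three moves. It chooses a factor $C$ with $t$ columns, which replaces $B_v$ by $B_vC$. It applies a sparse sketch $S$ to mode $v$, which replaces $A$ and $B_vC$ by $SA$ and $SB_vC$. Finally, it fuses $v$ with its neighbor. The result is an instance of Problem \ref{prob:reg} with one vertex fewer and no more nonzero entries. The first two moves are analyzed by one matrix lemma each, and the third only renames indices.

\begin{algorithm}[ht]
\caption{$\textsc{Fit}(\calT,A,(B_u)_u)$. The output rank $t$ and the sketch size $s>t$ are set in \eqref{eq:param} and are the same in all recursive calls. Countsketch matrices are defined in Section \ref{sec:cs}.}
\label{alg:fit}
\begin{algorithmic}[1]
\Require An instance of Problem \ref{prob:reg}.
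\Ensure A tensor of $\calT$-rank at most $t$, given by its factors.
\State \textbf{if} $\calT$ has a single vertex $v$ \textbf{then return} $B_v^\dagger A$
\State Pick a leaf $v$ with neighbor $w$. Matricize $A$ along $v$ and put $B=B_v$.
\State Draw new, independent Countsketch matrices $R^T$ and $S$, each with $s$ rows.
\State $C\gets B^\dagger ARG$, where $G\in\R^{s\times t}$ holds the top $t$ right singular vectors of $BB^\dagger AR$
\State $A'\gets SA$, with modes $v$ and $w$ fused
\State $B'_w\gets (SBC)\otimes B_w$, and $B'_u\gets B_u$ for $u\ne v,w$
\State $\widehat X\gets\textsc{Fit}(\calT-v,A',(B'_u)_u)$
\State \Return $C\widehat X$ \Comment{attach $C$ as the factor at $v$; see Lemma \ref{lem:leaf}(b)}
\end{algorithmic}
\end{algorithm}

\subsection{Comparison to Prior Work}

To our knowledge, \cite{MWZ24} contains the only earlier proof of a $(1+\eps)$-approximation with this running time. The outline of our algorithm is theirs. They also work from the leaves inward, use two Countsketches per edge, and in the analysis push an unknown matrix into the neighboring factor, in the manner of the iterative existential argument of \cite{SWZ19}. Their informal discussion of Tensor Trains also applies sketches one at a time, in order to build an embedding of a whole segment of the train. The proofs differ in three ways.
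\begin{enumerate}
\setlength\itemsep{0.1em}
\item \emph{No composed sketches.} In \cite{MWZ24}, every new factor is measured against the original tensor. This requires showing that the product of all earlier sketches embeds the contraction of all earlier factors. Their proof does so through Johnson--Lindenstrauss moments, the behavior of these moments under composition and Kronecker products \cite{AKK20}, and their consequences for matrix products and affine embeddings \cite{KN14,CW17}. Here, each call is measured only against its own input. Earlier sketches and factors are part of that input, so their structure and their dependence on each other play no role.
\item \emph{No dense sketch.} The output rank in \cite{MWZ24} comes from a third sketch, a random sign matrix. It is analyzed with high moment bounds and subspace embeddings from \cite{CW09}, inside a regression problem with Kronecker structure. We use a truncated SVD and a deterministic inequality. (Our induction also applies to their choice; see Remark \ref{rem:sign}.)
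\item \emph{One kind of vertex.} We only ever treat a leaf. There is no need to split the tree into the parts above and below a vertex, and the degree appears only in the running time.
\end{enumerate}

Our two matrix lemmas rest on known ideas, and we prove both in full. Lemma \ref{lem:cs} is the affine embedding property of Countsketch \cite{CW17}, proved by the second moment method of \cite{MM13,NN13}. The estimate in Lemma \ref{lem:svd} is the one used to show that a truncated SVD preserves projection costs \cite{FSS13}, \cite[Theorem 7]{CEM15}. Without sketches, recursion by fusing modes is the classical TT-SVD \cite{Ose11}; see \cite{Gra10} for trees. Our contribution is the use of Problem \ref{prob:reg} as the induction hypothesis, which makes these matrix facts sufficient.

Cedillo Vayson de Pradenne and Cotler \cite[Section 2.3]{CC26} recently showed that an SVD sweep which also shrinks the retained singular values achieves Tensor Train rank $O(k/\eps)$. This rank is independent of $q$ and is better than ours. The running time they state is polynomial in the Tensor Train rank of the input, which can be as large as $\nnz(A)$, so their result does not give Theorem \ref{thm:train}.

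\appendix
\section*{Contents of the Appendices}
\begin{itemize}
\setlength\itemsep{0.1em}
\item Section \ref{sec:prelim} proves the two matrix lemmas.
\item Section \ref{sec:tree} proves the theorem for tree networks.
\item Section \ref{sec:related} describes further related work.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

Running times count arithmetic operations. As usual, an SVD or pseudoinverse of an $a\times b$ matrix costs $O(ab^2+b^3)$. As in \cite{MWZ24}, applying a Countsketch costs $O(1)$ per nonzero entry; Remark \ref{rem:hash} explains how to achieve this when multi-indices are long.

\subsection{Countsketch Matrices}\label{sec:cs}

\begin{definition}[Countsketch \cite{CCF04}]
An $s\times m$ \textbf{Countsketch} matrix has one nonzero entry in each column $i$, namely a sign $\xi_i$ in row $h(i)$. All the signs $\xi_i$ and rows $h(i)$ are uniformly random and independent.
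\end{definition}

\begin{lemma}[Affine Embedding]\label{lem:cs}
Fix $A\in\R^{m\times N}$ and a matrix $F\in\R^{m\times p}$ of rank at most $t$. Let $\eta,\beta\in(0,1)$, and let $S$ be an $s\times m$ Countsketch with $s\ge 2(t+1)^2/(\eta^2\beta)$. With probability at least $1-\beta$,
\[
\|S(A-FW)\|_F^2=(1\pm\eta)\|A-FW\|_F^2\qquad\text{for all }W\in\R^{p\times N}.
\]
\end{lemma}

\begin{proof}
Let $\Delta=S^TS-I$. Its diagonal is zero, and $\Delta_{ij}=\xi_i\xi_j\mathbf 1[h(i)=h(j)]$ for $i\ne j$. The entries with $i<j$ have mean $0$ and variance $1/s$, and they are uncorrelated. So for every fixed $J\in\R^{m\times m}$,
\begin{equation}\label{eq:moment}
\mathbb E\,\langle\Delta,J\rangle^2=\frac1s\sum_{i<j}(J_{ij}+J_{ji})^2\le\frac2s\|J\|_F^2 .
\end{equation}

Let the columns of $U$ be an orthonormal basis for the column span of $F$. Write $(I-UU^T)A=\alpha E$, where $\alpha=\|(I-UU^T)A\|_F$ and $\|E\|_F\le1$. Define $D\ge0$ by
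\[
D^2=\|U^T\Delta U\|_F^2+2\|U^T\Delta E\|_F^2+\langle\Delta,EE^T\rangle^2 .
\]
Each entry of $U^T\Delta U$ or $U^T\Delta E$ equals $\langle\Delta,xy^T\rangle$ for a column $x$ of $U$ and a column $y$ of $U$ or $E$. Hence \eqref{eq:moment} gives $\mathbb E D^2\le\frac2s(t^2+2t+1)\le\eta^2\beta$. By Markov's inequality, $D\le\eta$ with probability at least $1-\beta$.

For any $W$ we have $A-FW=UY+\alpha E$ with $Y=U^T(A-FW)$, and $\|A-FW\|_F^2=\|Y\|_F^2+\alpha^2$. By the Cauchy--Schwarz inequality,
\begin{align*}
\Big|\|S(A-FW)\|_F^2-\|A-FW\|_F^2\Big|
&=\Big|\langle U^T\Delta U,YY^T\rangle+2\alpha\langle U^T\Delta E,Y\rangle+\alpha^2\langle\Delta,EE^T\rangle\Big|\\
&\le D\sqrt{\|Y\|_F^4+2\alpha^2\|Y\|_F^2+\alpha^4}\;=\;D\,\|A-FW\|_F^2 .\qedhere
\end{align*}
\end{proof}

\subsection{Low Rank Regression Using the Truncated SVD}

The next lemma finds one matrix $C$ with $t$ columns through which any rank-$k$ solution $Z$ of a regression problem can be routed at little cost. The new solution is obtained from $Z$ by multiplying on the left only. This is why the rest of a tensor network will be unaffected.

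\begin{lemma}[Choosing a Factor]\label{lem:svd}
Let $Y\in\R^{m\times s}$, $B\in\R^{m\times p}$ and $k<t<s$. Let $G\in\R^{s\times t}$ hold the top $t$ right singular vectors in a full SVD of $H=BB^\dagger Y$, and let $C=B^\dagger YG$. For every $Z\in\R^{p\times s}$ of rank at most $k$, there is an $L\in\R^{t\times p}$ such that
\[
\|Y-BCLZ\|_F^2\le\Big(1+\frac{k}{t-k}\Big)\|Y-BZ\|_F^2 .
\]
\end{lemma}

\begin{proof}
For every $W$ we have $\|Y-BW\|_F^2=\|Y-H\|_F^2+\|H-BW\|_F^2$, so it suffices to prove the inequality with $H$ in place of $Y$. Let $\sigma_1\ge\dots\ge\sigma_s$ be the singular values of $H$, padded with zeros. Since $BZ$ has rank at most $k$, the Eckart--Young theorem gives
\[
(t-k)\,\sigma_{t+1}^2\le\sum_{i>k}\sigma_i^2\le\|H-BZ\|_F^2 .
\]
Take $L=G^TZ^\dagger$, and let $Q=Z^\dagger Z$ be the orthogonal projection onto the row span of $Z$. Then $BCLZ=HGG^TQ$, and by the Pythagorean theorem
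\[
\|H-HGG^TQ\|_F^2=\|H(I-Q)\|_F^2+\|(H-HGG^T)Q\|_F^2\le\|H-BZ\|_F^2+k\,\sigma_{t+1}^2 .
\]
For the first term we used $H(I-Q)=(H-BZ)(I-Q)$. For the second we used that $H-HGG^T$ has operator norm $\sigma_{t+1}$ and that $\|Q\|_F^2\le k$. The two displays prove the lemma.
\end{proof}

\section{Approximation Algorithm for Tree Networks}\label{sec:tree}

\subsection{Warm-up: Removing One Leaf}

Consider one call of Algorithm \ref{alg:fit}, with leaf $v$ and neighbor $w$. We matricize all tensors on $\calT$ along $v$. A candidate solution $X'$ of the smaller instance has a mode of dimension $tp_w$ at $w$. We split this mode into its two parts and view $X'$ as a matrix with $t$ rows, whose columns are indexed by the modes $u\ne v$. Put $K=(\bigotimes_{u\ne v}B_u)^T$. The objectives of the given instance and of the smaller one are then
\begin{equation}\label{eq:costs}
\cost(X)=\|A-BXK\|_F^2,\qquad \cost'(X')=\|S(A-BCX'K)\|_F^2 .
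\end{equation}
Solutions can be moved between the two instances in both directions.

\begin{lemma}[Ranks at a Leaf]\label{lem:leaf}
Let $L\in\R^{t\times p_v}$ and $C\in\R^{p_v\times t}$.
\begin{enumerate}
\setlength\itemsep{0.1em}
\item[(a)] If $X$ has $\calT$-rank at most $k$, then the matrix $X$ has rank at most $k$, and $LX$ has $(\calT-v)$-rank at most $k$.
\item[(b)] If $X'$ has $(\calT-v)$-rank at most $t$, then $CX'$ has $\calT$-rank at most $t$. Its factors are $C$ and those of $X'$, up to reshaping.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The factor $U_v$ is a $p_v\times k$ matrix, and the columns of $X$ lie in its column span. To get factors for $LX$, contract $LU_v$ with $U_w$ along the edge $vw$, and keep the other factors.
(b) In the factor of $X'$ at $w$, read the $t$-dimensional part of the fused index as the index of the edge $vw$. Then place $C$ at $v$.
\end{proof}

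\subsection{The Bicriteria $(1+\eps)$-Approximation Guarantee}

If the input tree has $\nu$ vertices, we set
\begin{equation}\label{eq:param}
\eta=\frac{\eps}{6\nu},\qquad \beta=\frac{\delta}{2\nu},\qquad t=k+\Big\lceil\frac k\eta\Big\rceil,\qquad s=\Big\lceil\frac{2(t+1)^2}{\eta^2\beta}\Big\rceil .
\end{equation}

\begin{theorem}\label{thm:tree}
Let $\calT$ be a tree with $\nu=O(q)$ vertices and maximum degree $d$. Let $A$ have a mode of dimension $n$ at $q$ of the vertices and a mode of dimension $1$ at the others. Let $k\in\N$ and $\eps,\delta\in(0,1)$. Started with $B_u=I$ for all $u$, Algorithm \ref{alg:fit} returns the factors of a tensor $M$ of $\calT$-rank at most $t=k+\lceil6\nu k/\eps\rceil$. With probability at least $1-\delta$,
\[
\|A-M\|_F\le(1+\eps)\min_X\|A-X\|_F,
\]
where $X$ ranges over the tensors of $\calT$-rank at most $k$. The running time is $O(q\cdot\nnz(A))+n\cdot(\frac{qk}{\eps\delta})^{O(d)}$.
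\end{theorem}

\begin{proof}
The rank bound follows by applying Lemma \ref{lem:leaf}(b) in every call. For the error, we prove the following statement by induction on $j$.
\begin{quote}
Fix any instance of Problem \ref{prob:reg} on a tree with $j$ vertices, and any candidate solution $X$ of rank at most $k$ on that tree. With probability at least $1-2(j-1)\beta$, the output of \textsc{Fit} has cost at most $e^{6\eta(j-1)}\cost(X)$.
\end{quote}
The theorem follows by taking $j=\nu$ and an optimal $X$,\footnote{An optimum exists, but we do not need this fact. Along a sequence of tensors $X$ whose costs decrease to the infimum, the corresponding events decrease, so their intersection also has probability at least $1-\delta$.} because $2\nu\beta=\delta$ and $e^{6\eta\nu}=e^\eps\le(1+\eps)^2$.

For $j=1$, the algorithm returns an exact least squares solution. Let $j\ge2$, and use the notation of \eqref{eq:costs}.

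\medskip\noindent\textbf{Part 1: Choosing the Factor.}
The matrix $XK$ is fixed, and it has rank at most $k$ by Lemma \ref{lem:leaf}(a). Apply Lemma \ref{lem:cs} to $A^T$, $(XK)^T$ and $R^T$. With probability at least $1-\beta$,
\begin{equation}\label{eq:R}
\|(A-WXK)R\|_F^2=(1\pm\eta)\|A-WXK\|_F^2\qquad\text{for all }W .
\end{equation}
Let $L$ be the matrix that Lemma \ref{lem:svd} gives for $Y=AR$ and $Z=XKR$. It is used only in the analysis. Since $k/(t-k)\le\eta$, using \eqref{eq:R} with $W=BCL$ and then with $W=B$ gives
\begin{equation}\label{eq:factor}
\begin{split}
(1-\eta)\cost(CLX)&\le\|(A-BCLXK)R\|_F^2\\
&\le(1+\eta)\|(A-BXK)R\|_F^2\le(1+\eta)^2\cost(X).
\end{split}
\end{equation}

\medskip\noindent\textbf{Part 2: Sketching the Leaf.}
Condition on $R$. This fixes $L$ and the matrix $BC$, which has $t$ columns. Apply Lemma \ref{lem:cs} to $A$, $BC$ and $S$. By \eqref{eq:costs}, with probability at least $1-\beta$,
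\begin{equation}\label{eq:S}
\cost'(X')=(1\pm\eta)\cost(CX')\qquad\text{for all }X' .
\end{equation}

\medskip\noindent\textbf{Part 3: The Recursive Call.}
Condition on $S$ as well. This fixes the smaller instance, and $LX$ is a candidate of rank at most $k$ for it by Lemma \ref{lem:leaf}(a). Put $\gamma=e^{6\eta(j-2)}$. By the induction hypothesis, with probability at least $1-2(j-2)\beta$,
\begin{equation}\label{eq:IH}
\cost'(\widehat X)\le\gamma\cost'(LX).
\end{equation}
So \eqref{eq:factor}, \eqref{eq:S} and \eqref{eq:IH} all hold with probability at least $1-2(j-1)\beta$. In that case,
\[
\cost(C\widehat X)
\overset{\eqref{eq:S}}{\le}\frac{\cost'(\widehat X)}{1-\eta}
\overset{\eqref{eq:IH}}{\le}\gamma\,\frac{\cost'(LX)}{1-\eta}
\overset{\eqref{eq:S}}{\le}\gamma\,\frac{1+\eta}{1-\eta}\cost(CLX)
\overset{\eqref{eq:factor}}{\le}\gamma\,\frac{(1+\eta)^3}{(1-\eta)^2}\cost(X).
\]
Since $\eta\le\frac13$, we have $\frac1{1-\eta}\le1+\frac32\eta$, so the last fraction is at most $e^{6\eta}$. This completes the induction.

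\medskip\noindent\textbf{Part 4: Running Time.}
Store the current tensor as a list of (multi-index, value) pairs, with the convention that values with equal multi-indices are added. Applying $S$ and fusing changes two indices and possibly the sign of each pair. The list therefore always has $\nnz(A)$ items, where $A$ is the original input, and a call forms $AR$ and $A'$ with $O(1)$ work per item.

Each vertex absorbs at most $d$ neighbors. So in every call $m_v\le ns^d$, and $B_v=P\otimes I$, where $P$ is a Kronecker product of at most $d$ matrices of size $s\times t$ and $I$ has order $n$ or $1$. We store only $P$ and use $B_v^\dagger=P^\dagger\otimes I$. All other dense matrices in the call have at most $ns^d$ rows and at most $s$ columns. Hence the products, the pseudoinverse and the SVD take $n\cdot s^{O(d)}$ time. There are $\nu=O(q)$ calls and $s=\poly(\frac{qk}{\eps\delta})$, which gives the stated bound.
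\end{proof}

Theorem \ref{thm:train} is the case of a path, where $\nu=q$ and $d\le2$. We close with two remarks on implementation.

\begin{remark}[Sign matrices in place of the SVD]\label{rem:sign}
The factors in \cite{MWZ24} are also of the form $C=B^\dagger ARG$, but with $G$ a random sign matrix. The same induction covers that choice, given the following statement about matrices \cite[Theorem 3.1]{CW09}. If $H$ and $Z$ are fixed, $Z$ has rank at most $k$, and $G$ has independent random signs and $t\ge ck\log(1/\beta)/\eta$ columns for a large enough constant $c$, then with probability at least $1-\beta$,
\[
\|H-HG(ZG)^\dagger Z\|_F^2\le(1+\eta)\min_W\|H-WZ\|_F^2 .
\]
Since $BC=HG$, this replaces Lemma \ref{lem:svd}, with $L=(ZG)^\dagger$ and one more failure event per call. The output rank is then their $O(\frac{qk}{\eps}\log\frac q\delta)$.
\end{remark}

\begin{remark}[Long multi-indices]\label{rem:hash}
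The matrix $R$ is never written down. We group the items of the list by column and draw a bucket and a sign for each group. A column index consists of up to $\nu-1$ integers, but standard fingerprinting avoids reading them all in each call. Let $b=\lceil\log_2(\nu\nnz(A)^2/\delta)\rceil$. Whenever a mode is created, give each of its index values an independent random $b$-bit tag. Store with each item the XOR of the tags of its indices. This takes $O(\nu\cdot\nnz(A))$ word operations at the start and $O(1)$ per item at each fusion. Removing the tag of mode $v$ gives a key for the item's column, and radix sort groups the keys in $O(\nnz(A)+\nu/\delta)$ time. Two distinct columns share a key with probability $2^{-b}$, so all groups in all calls are correct except with probability $\delta$. Running with $\delta/2$ in place of $\delta$ recovers Theorem \ref{thm:tree}.
\end{remark}

\section{Additional Related Work}\label{sec:related}

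Huber, Schneider and Wolf \cite{HSW17} randomize TT-SVD with Gaussian sketches and obtain an $O(\sqrt q)$-approximation. Bucci and Verzella \cite{BV24} analyze a streaming Nystr\"om method for tree networks. Sketches that are themselves tensor networks are studied by Ma and Solomonik \cite{MS22} and by Cazeaux, Dupuy and Figueroa Justiniano \cite{CDF26}. The latter work applies them to Tensor Train rounding, with a squared approximation factor that grows with $q$. Such sketches are useful when the input is given as a network, while our proof shows that the theorem for sparse inputs needs no theory of them. Problem \ref{prob:reg} without the rank constraint is Kronecker product regression, for which fast algorithms are given in \cite{DJS19}.

\end{document}
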